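# PROJECTING ONTO THE TRAJECTORIES OF A DRIFTLESS SYSTEM NEAR REST: THE PRICE OF A LONG HORIZON

Claude

*Autonomous unpublished manuscript*

**Abstract:** The projection operator approach to trajectory optimization turns curves into trajectories by a tracking feedback, and relies on exponential stability for the $L_\infty$ continuity of this map. We ask whether another construction could do without stability. We answer the question for smooth driftless systems with independent input vector fields, on a ball about the trajectory at rest. On the infinite horizon, a continuous causal projection exists on some such ball if and only if the system is holonomic at the rest point. The same holds for uniformly continuous projections, causal or not. In the nonholonomic case, for horizons $T\ge1$ and small $d$, every continuous projection moves some curve lying within $d$ of the trajectory set by at least a constant times $\min\{1,d+Td^2\}$. This order is attained on small balls for left invariant systems on Lie groups.

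**Keywords:** nonlinear projection operators, trajectory manifold, nonholonomic systems, trajectory tracking, topological obstructions.

## 1. PROBLEM SETTING

Consider the driftless system

$$\dot x=g(x)u=\sum_{i=1}^m u_i\,g_i(x),\qquad x(0)=x_0, \tag{1}$$

where $g:\mathbb R^n\to\mathbb R^{n\times m}$ is $C^\infty$ and has rank $m$ everywhere. The horizon is $T\in[1,\infty]$.

A *curve* is a bounded pair $\xi=(\alpha,\mu)$ with $\alpha$ continuous, $\alpha(0)=x_0$, and $\mu$ measurable. Its norm is the larger of the $L_\infty$ norms of $\alpha$ and $\mu$. The curves $\eta=(x,u)$ satisfying (1) are the *trajectories*, and they form a closed set $\mathcal T$. Let $\mathcal B_r$ be the open ball of radius $r$ about the rest trajectory $(x_0,0)$.

The Newton method of Hauser (2002) is built on the map $\mathcal P:\xi\mapsto\eta$ defined by the feedback

$$u=\mu+K(t)(\alpha-x). \tag{2}$$

On the infinite horizon, this map is smooth near a trajectory that $K$ exponentially stabilizes (Hauser and Meyer, 1998). That theory does not apply at rest when $m<n$, because the linearization $\dot z=g(x_0)v$ is not stabilizable. Yet the system itself may be controllable, as a unicycle is. Is the difficulty caused by the form of (2), or by the set $\mathcal T$?

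To decide this, we allow every possible construction. A *projection operator on* $\mathcal B_r$ is any continuous map $\mathcal P:\mathcal B_r\to\mathcal T$ that fixes the trajectories in $\mathcal B_r$. It is *causal* if curves that agree on $[0,t]$ have images that agree on $[0,t]$. The best achievable accuracy is

$$E_r(T,d)=\inf_{\mathcal P}\ \sup\big\{\|\mathcal P(\xi)-\xi\| : \xi\in\mathcal B_r,\ \operatorname{dist}(\xi,\mathcal T)\le d\big\},$$

where the infimum is over all projection operators, causal or not. If continuity were dropped, this quantity would be at most $d$.

We call (1) *holonomic at* $x_0$ if the $g_i$ are tangent to some $m$-dimensional submanifold through $x_0$, and *nonholonomic at* $x_0$ otherwise. Every bracket generating system with $m<n$ is nonholonomic.

## 2. PROJECTION WITHOUT STABILIZABILITY

The main result is that continuity has a cost that grows with the horizon.

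**Theorem 2.1.** Suppose that (1) is nonholonomic at $x_0$. For every $r>0$ there are $c,d_0>0$ such that

$$E_r(T,d)\ge c\min\{1,\ d+Td^2\}\qquad (1\le T\le\infty,\ \ 0<d\le d_0).$$

On the infinite horizon we obtain a converse to the stability hypothesis. If a causal or uniformly continuous construction works near rest, then (2) already works.

**Theorem 2.2.** For $T=\infty$, the following are equivalent.

- (a) The system (1) is holonomic at $x_0$.
- (b) The feedback (2) with $K=g(x_0)^T$ defines a Lipschitz projection operator on some $\mathcal B_r$.
- (c) Some $\mathcal B_r$ carries a uniformly continuous projection operator.
- (d) Some $\mathcal B_r$ carries a causal projection operator.

Call (1) *invariant* if a neighborhood of $x_0$ can be identified with an open set in a Lie group so that the $g_i$ become left invariant. Examples are the unicycle, the Brockett integrator, and the chained forms. For such systems the order in Theorem 2.1 is exact.

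**Theorem 2.3.** Suppose that (1) is invariant and $r$ is sufficiently small. There is a $C$ such that, for all $1\le T<\infty$ and $d>0$,

$$E_r(T,d)\le C\min\{1,\ d+Td^2\}.$$

Moreover, a smooth static feedback defines a causal projection operator on $\mathcal B_r$ with

$$\|\mathcal P(\xi)-\xi\|\le C\sqrt T\,\operatorname{dist}(\xi,\mathcal T). \tag{3}$$

Taking $d=d_0/\sqrt T$ in Theorem 2.1 shows that the order $\sqrt T$ in (3) cannot be improved for any nonholonomic system, even by a noncausal operator. Theorem 2.1 also shows that accuracy $O(d)$ as $d\to0$ requires $T=O(1/d)$. These are worst case statements about a single operator. They make no claim about the convergence of the Newton iteration or about systems with drift.

Topological obstructions to continuous feedback go back to Brockett (1983). The closest earlier result known to us is that of Lizárraga (2004). He showed that no continuous feedback asymptotically stabilizes all reference trajectories, under a hypothesis that splits the inputs into two groups whose Lie algebras together span a proper subspace of the tangent space. We borrow from that work the idea of choosing the reference in reaction to the controller. Here no splitting is assumed and no convergence of the error is required. The operator may have unlimited memory and, in Theorem 2.1, unlimited preview.

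It matters that the input is measured in $L_\infty$. Transverse functions track the state of a controllable invariant system to any fixed accuracy (Morin and Samson, 2003), but do not keep $u-\mu$ small. Similarly, the endpoint map of a bracket generating system is a fibration for $L_p$ inputs with $p<\infty$ (Boarotto and Lerario, 2015).

The proof of the lower bound has three parts.

- Near a suitable point, a nonholonomic system obeys an exact area law like that of the Brockett integrator (Section 3).
- A curve that gains extra area at rate $d^2$ stays within $O(d)$ of a trajectory for a time of order $d^{-2}$, under suitable bounds (Section 4).
- A fixed point argument finds such a curve for which a given continuous operator fails to supply the extra area (Section 5).

Sections 6 and 7 then prove the theorems.

## 3. AREA CALCULATIONS

In Sections 3–5, a *solution* is a pair $(x,u)$ with $\dot x=g(x)u$ and any initial state. We use the convention $[g_i,g_l]=Dg_l\,g_i-Dg_i\,g_l$. For row vectors $p$, set

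$$W=\{(x,p):p\,g(x)=0\},\qquad \Omega(x,p)_{il}=p\,[g_i,g_l](x).$$

A point of $W$ is *regular* if $\Omega$ has constant rank on a neighborhood of it in $W$.

The bundle $W$ and its canonical two-form are standard tools in the study of singular curves (Hsu, 1992; Montgomery, 2002). We use them to construct an area law whose second derivative is partly at our disposal.

**Lemma 3.1.** Let $(0,p_0)\in W$ be regular and put $\Omega_0=\Omega(0,p_0)$. Let $Y$ be a left inverse of $g(0)$ and let $L\in\mathbb R$. Near $0$ there are smooth maps $\psi$ into $\mathbb R^m$ and $S$ into $\mathbb R$, both vanishing at $0$, such that

$$D\psi(0)=Y,\qquad DS(0)=p_0,\qquad D^2S(0)(v,v)=-L|v|^2\quad(v\in\ker Y),$$

and such that the one-form $\lambda=dS-\frac12\psi^T\Omega_0\,d\psi$ annihilates every $g_i$.

**Proof:** Let $\omega$ be the restriction of $d(p\,dx)$ to $W$. Each section $\lambda$ of $W$ satisfies

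$$\lambda^*\omega=d\lambda,\qquad d\lambda(g_i,g_l)=-\lambda([g_i,g_l]).$$

At a point of the graph of $\lambda$, tangent vectors to $W$ have the form $\lambda_*v+\pi$, with $v\in\mathbb R^n$ and $\pi g(x)=0$. We have

$$\omega(\lambda_*v+\pi,\ \lambda_*v'+\pi')=d\lambda(v,v')+\pi v'-\pi'v .$$

Thus $\lambda_*v+\pi$ lies in $\ker\omega$ exactly when $v=g(x)u$ with $u\in\ker\Omega$ and $\pi=-d\lambda(v,\cdot)$. Hence $\omega$ has constant rank near $(0,p_0)$. By Darboux's theorem, a closed two-form of constant rank has constant coefficients in suitable local coordinates (Abraham and Marsden, 1978). Fix such coordinates on $W$.

On $\mathbb R^n$, choose linear coordinates $(y,z)$ with $y=Yx$, with $g_i(0)=\partial/\partial y_i$, and with $z$ orthonormal on $\ker Y$. Split $g$ into row blocks $g_y,g_z$. The sections of $W$ near $0$ are the forms

$$\lambda=\lambda_y\,dy+\lambda_z\,dz,\qquad \lambda_y=-\lambda_z\,g_z\,g_y^{-1},$$

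with $\lambda_z$ arbitrary. Since $g_z(0)=0$, the derivative $D\lambda_y(0)$ does not depend on $D\lambda_z(0)$. We may therefore choose a section with $\lambda(0)=p_0$ and

$$\frac{\partial\lambda_{z_a}}{\partial y_i}(0)=\frac{\partial\lambda_{y_i}}{\partial z_a}(0),\qquad \frac{\partial\lambda_{z_a}}{\partial z_b}(0)=-L\delta_{ab}.$$

Then $d\lambda(0)$ has only $dy\wedge dy$ terms, so that $d\lambda(0)(v,v')=-(Yv)^T\Omega_0Yv'$.

In the Darboux coordinates, take the affine subspace tangent to the graph of $\lambda$ at $(0,p_0)$. Locally it is the graph of a section with the same value and first derivative at $0$. Replace $\lambda$ by this section.

Affine coordinates on the subspace give a chart near $0\in\mathbb R^n$ in which $d\lambda$ has constant coefficients. Normalize the chart to agree with $(y,z)$ to first order, and let $\psi$ be its first $m$ components. Then

$$d\lambda=-\tfrac12\sum_{i,l}(\Omega_0)_{il}\,d\psi_i\wedge d\psi_l .$$

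So $\lambda+\frac12\psi^T\Omega_0\,d\psi$ is closed, and we let $S$ be its primitive with $S(0)=0$. The added term equals $\frac12y^T\Omega_0\,dy$ to first order. It follows that $DS(0)=p_0$ and $\partial_z^2S(0)=-LI$. ∎

## 4. SHADOWING A SLOW DRIFT

Suppose $m\ge2$ and put $b=[g_1,g_2]$. It is classical that small loops produce motion along $b$ (Kurzweil and Jarník, 1987; Sussmann and Liu, 1991). We need an estimate over times of order $d^{-2}$, in the presence of another input that may be much larger than $d$. It is obtained by choosing the sign of each loop.

**Lemma 4.1.** For each $\Lambda\ge1$ there are $M\ge1$ and $\theta\in(0,1]$ with the following property. Let $T$ be a positive integer, let $d>0$ satisfy $Td^2\le\theta$, and suppose that on $[0,T]$

$$\dot\alpha=g(\alpha)\mu+d^2b(\alpha),\qquad \dot F=AF,\qquad A=\sum_i\mu_iDg_i(\alpha).$$

Suppose also that $\mu=\dot q+\nu$ with $q$ Lipschitz, and that

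$$|\alpha|,\ |\mu|,\ |q|,\ |F|,\ |F^{-1}|\le\Lambda,\qquad \int_0^T(|q|+|\nu|)^2\,dt\le\Lambda .$$

Then some solution with $x(0)=\alpha(0)$ lies within $Md$ of $(\alpha,\mu)$.

**Proof:** Constants $C$ depend only on $g$ and $\Lambda$, while constants $C_M$ may also depend on $M$. If $H$ is a Lipschitz matrix function with $|H|+|\dot H|\le\kappa$, integration by parts gives

$$\Big|\int_{t_0}^{t_1}H\mu\,dt\Big|\le\Big|[Hq]_{t_0}^{t_1}\Big|+\kappa\int_{t_0}^{t_1}(|q|+|\nu|)\,dt. \tag{4}$$

Let $\gamma(t)=\pi^{-1/2}(\cos2\pi t-1,\ \sin2\pi t,\ 0,\dots,0)$. The mean of $\gamma_i\dot\gamma_l$ is $1$ for $(i,l)=(1,2)$, is $-1$ for $(2,1)$, and is zero otherwise. Let $\Gamma_{il}$ be the periodic primitive of $\gamma_i\dot\gamma_l$ minus its mean, with $\Gamma_{il}(0)=0$.

For signs $\sigma_j$ to be chosen, put $v=\sigma_jd\,\gamma$ on $[j,j+1]$. Let $x$ be the solution from $\alpha(0)$ with input $u=\mu+\dot v$. Writing $g_{il}=Dg_i\,g_l$, define

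$$y=x-g(x)v+d^2\sum_{i,l}\Gamma_{il}\,g_{il}(x).$$

Since $v_i\dot v_l=d^2\gamma_i\dot\gamma_l$ for either sign, differentiation gives

$$\dot y=g(x)\mu+d^2b(x)-\sum_{i,l}v_i\mu_l\,g_{il}(x)+d^2\sum_{i,l}\Gamma_{il}\,Dg_{il}(x)\,g(x)u .$$

Work on the maximal initial interval on which $|x-\alpha|\le Md$. There $|\dot x-\dot\alpha|\le C_Md$. Expanding about $\alpha$, we find that $\delta=y-\alpha$ satisfies $\delta(0)=0$ and

$$\dot\delta=A\delta+B\mu+R\mu+R_0 .$$

Here $|R_0|\le C_Md^3$, and the $l$th column of $B$ is $\sum_iv_i[g_i,g_l](\alpha)$. Each term of $R$ is a smooth function of $(\alpha,x)$ multiplied either by some $d^2\Gamma_{il}$ or by two components of $(x-\alpha,v)$. Consequently

$$|B|+|\dot B|\le Cd,\qquad |R|+|\dot R|\le C_Md^2 .$$

Variation of constants gives

$$\delta(t)=F(t)\int_0^tF^{-1}(B\mu+R\mu+R_0)\,dt' .$$

Both $F^{-1}$ and its derivative are bounded by $C$. By (4) and the Cauchy–Schwarz inequality, $R$ and $R_0$ contribute at most

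$$C_M(d^2\sqrt T+Td^3)\le C_M\sqrt\theta\,d .$$

For the remaining term, write $\int_j^{j+1}F^{-1}B\mu\,dt=\sigma_jf_j$. The vectors $f_j$ do not depend on the signs. Since $B$ vanishes at the integers, (4) gives

$$|f_j|\le Cd\int_j^{j+1}(|q|+|\nu|)\,dt,\qquad\text{so}\qquad \sum_j|f_j|^2\le Cd^2 .$$

Choose the signs in order, so that $\sigma_jf_j$ has nonpositive inner product with $\sum_{i<j}\sigma_if_i$. Every partial sum then has squared norm at most $\sum_j|f_j|^2$. By (4), a final incomplete unit interval contributes at most $Cd$.

Returning from $y$ to $x$, we obtain

$$|x-\alpha|\le(C_0+C_M\sqrt\theta)\,d$$

with $C_0$ independent of $M$. Take $M=\max\{C_0+2,\ \max|\dot\gamma|\}$, and then take $\theta$ so that $C_M\sqrt\theta\le1$. The bound $Md$ is never reached, so the estimate holds on all of $[0,T]$. Finally, $|u-\mu|=|\dot v|\le Md$. ∎

## 5. A FIXED POINT OBSTRUCTION

The signs in Lemma 4.1 depend discontinuously on the curve. We now show that no continuous choice can do as well.

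**Proposition 5.1.** Let $(0,p_0)\in W$ be regular with $\Omega(0,p_0)\ne0$, and let $r>0$. There are $M,\theta,c_1>0$ such that the following holds for every positive integer $T$ and every $d>0$ with $Td^2\le\theta$.

Let $\mathcal N(T,d)$ be the set of curves $\xi$ on $[0,T]$, starting at $0$, for which there is a solution $\eta$ starting at $0$ with

$$\|\xi\|\le r,\qquad\|\eta\|\le r,\qquad\|\xi-\eta\|\le Md .$$

Every continuous map $\mathcal Q$ from $\mathcal N(T,d)$ into the set of solutions satisfies $\|\mathcal Q(\xi)-\xi\|>c_1Td^2$ for some $\xi$.

**Proof:** A constant linear change of inputs alters only the constants. We may therefore assume $\Omega(0,p_0)=\operatorname{diag}(J,0)$, where $J$ consists of $k\ge1$ diagonal blocks $\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. In particular, $p_0b(0)=1$.

*Two area laws.* Apply Lemma 3.1 and retain only the first $2k$ components of $\psi$. Along every solution near $0$,

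$$\frac d{dt}S(x)=\tfrac12\psi(x)^TJ\frac d{dt}\psi(x). \tag{5}$$

The matrix $Y=D\psi(0)$ satisfies $Yg(0)=[I\ \ 0]$.

The reference curve will use only the first $2k$ inputs. To control its transition matrix, as Lemma 4.1 requires, we adjoin that matrix to the state. For $\hat x=(x,\Phi)\in\mathbb R^n\times\mathbb R^{n\times n}$ and $i\le2k$, put

$$\hat g_i(\hat x)=\big(g_i(x),\ Dg_i(x)(I+\Phi)\big),\qquad \hat b(\hat x)=(b(x),0).$$

At the origin and the covector $(p_0,0)$, the bracket matrix of this system is $J$. It is invertible, so the point is regular. Lemma 3.1, with left inverse $\hat Y=[Y\ \ 0]$, provides $\hat\psi$, $\hat S$ and $\hat\lambda$.

The function $\hat S(\hat x)-S(x)$ vanishes at $0$ together with its gradient. For large $L$, its Hessian on $\ker\hat Y$ is at most $-4I$. Completing the square in the remaining directions gives, near $0$,

$$\hat S(\hat x)-S(x)\le-|\hat x|^2+C|\hat\psi(\hat x)|^2. \tag{6}$$

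Put $\Delta(\hat x)=\hat\psi(\hat x)-\psi(x)$ and $G=D\hat\psi\,\hat g$. On a fixed small closed ball about $0$, the inequality (6) holds, $G$ is invertible, $|\Phi|\le\frac12$, and

$$\hat\lambda(\hat b)\ge\tfrac12,\qquad|\Delta(\hat x)|\le C|\hat x|^2,\qquad|D\Delta(\hat x)|\le C|\hat x|. \tag{7}$$

From now on, constants $C$ depend only on the objects just constructed. We take $\rho\in(0,1]$ sufficiently small in terms of these constants and $r$, with the ball of radius $4\rho$ inside the fixed ball. We require $\theta\le\rho^2$ and $c_1\le1$.

Suppose, for a contradiction, that

$$\|\mathcal Q(\xi)-\xi\|\le\epsilon:=c_1Td^2\qquad\text{for all }\xi\in\mathcal N(T,d).$$

Note that $\epsilon\le\rho^2$ and $d\le\rho$.

*A family of curves.* Let $\mathcal K$ be the set of functions $e:[0,T]\to\mathbb R^{2k}$ whose supremum norm and Lipschitz constant are at most $\rho$. This set is convex, and it is compact in the supremum norm. Each $e$ represents a guess at the tracking error.

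Extend $e$ by $e(0)$ to negative times. Put $\tau=\epsilon/T$ and $\bar e(t)=\tau^{-1}\int_{t-\tau}^te$. Define $s$, $w$ and $a$ by

$$\dot s=w:=J^T\bar e-s,\qquad s(0)=-\tfrac12\bar e(0),\qquad a=s+\tfrac12\bar e .$$

Then $a(0)=0$ and $|\bar e-e|\le\tau$. Both $|\bar e(t)|$ and $|s(t)|$ are at most $\max_{[0,t]}|e|$, so $|w|\le2\rho$ and $|\dot a|\le3\rho$. Since $\bar e=J(w+s)$, we also have

$$\dot a=w+\tfrac12J(\dot w+w). \tag{8}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define $\hat\alpha=(\alpha,\Phi)$ and $\mu$ by $\hat\alpha(0)=0$ and

$$\begin{aligned}
\dot{\hat\alpha}&=\hat g(\hat\alpha)\mu+d^2\hat b(\hat\alpha),\\
\mu&=H\big(\dot a-d^2D\hat\psi(\hat\alpha)\,\hat b(\hat\alpha)\big),\\
H&=\chi\big(|\hat\alpha|/\rho\big)\ \chi\Big(\int_0^t|w|^2\Big)\ G(\hat\alpha)^{-1}.
\end{aligned} \tag{9}$$

The input $\mu$ vanishes where $|\hat\alpha|\ge2\rho$. Hence the solution exists on $[0,T]$, with

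$$|\hat\alpha|\le2\rho+CTd^2\le3\rho,\qquad|\mu|+|\dot{\hat\alpha}|\le C\rho,\qquad|H|+|\dot H|\le C .$$

Set $q=\frac12HJw$ and $\nu=\mu-\dot q$. By (8), $|q|+|\nu|\le C(|w|+d^2)$. Both $q$ and $\nu$ vanish once $\int_0^t|w|^2$ reaches $2$. Therefore $\int_0^T(|q|+|\nu|)^2\le C$.

Pad $\mu$ with zeros to obtain $m$ inputs, and put $\xi_e=(\alpha,\mu)$. Lemma 4.1 applies with $F=I+\Phi$ and a value of $\Lambda$ independent of $\rho$. Take $M$ from that lemma, and take $\theta$ no larger than it allows. Since $\|\xi_e\|+Md\le(C+M)\rho\le r$, we have $\xi_e\in\mathcal N(T,d)$.

The map $e\mapsto\bar e$ is continuous from $C^0$ to $C^1$. Thus $\xi_e$ depends continuously on $e$, by Gronwall's inequality.

*The fixed point.* With $(x,u)=\mathcal Q(\xi_e)$, define

$$\mathcal F(e)=\hat\psi(\hat\alpha)-\psi(x)=\Delta(\hat\alpha)+\psi(\alpha)-\psi(x). \tag{10}$$

We have $|x-\alpha|\le\epsilon$ and $|\dot x-\dot\alpha|\le C(\epsilon+d^2)$. By (7), both $\mathcal F(e)$ and its time derivative are bounded by $C\rho^2\le\rho$. So $\mathcal F$ maps $\mathcal K$ continuously into itself. Schauder's theorem gives an $e$ with $\mathcal F(e)=e$, which we now fix.

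*The area balance.* Let $[0,t_*]\subset[0,T]$ be the maximal initial interval on which $|\hat\alpha|\le\rho$ and $\int_0^t|w|^2\le1$. On this interval the cutoffs in (9) equal $1$, so

$$\hat\psi(\hat\alpha)=a,\qquad\psi(x)=a-e .$$

Put $\kappa=\max_{[0,t_*]}|\hat\alpha|$. By (7) and (10), the functions $e,\bar e,s,a$ are all bounded by $C(\kappa^2+\epsilon)$ on $[0,t_*]$.

Since $\hat\lambda(\dot{\hat\alpha})=d^2\hat\lambda(\hat b)\ge d^2/2$, we have for $t\le t_*$

$$\hat S(\hat\alpha(t))\ge\tfrac12\int_0^ta^TJ\dot a+\tfrac12d^2t. \tag{11}$$

Let $\beta=s-\frac12\bar e$. Then $|\psi(x)-\beta|\le\tau$, and both $\psi(x)$ and $\beta$ are bounded by $C$ together with their derivatives. Integration by parts shows that replacing $\psi(x)$ by $\beta$ changes the integral of the right side of (5) by at most $C\tau T=C\epsilon$. As $|x(0)|\le\epsilon$ and $|x-\alpha|\le\epsilon$, it follows that

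$$S(\alpha(t))\le\tfrac12\int_0^t\beta^TJ\dot\beta+C\epsilon. \tag{12}$$

The definition of $s$ gives the identity

$$a^TJ\dot a-\beta^TJ\dot\beta=\frac d{dt}(s^TJ\bar e)+2\bar e^TJ\dot s=\frac d{dt}\big(s^TJ\bar e+|s|^2\big)+2|w|^2 .$$

Subtract (12) from (11), and use this identity together with (6). For $t\le t_*$ we obtain

$$|\hat\alpha(t)|^2+\int_0^t|w|^2+\tfrac12d^2t\le C_1(\epsilon+\kappa^4), \tag{13}$$

where $C_1\ge1$ is independent of $\rho$ and $c_1$.

Require $C_1\rho^2\le\frac12$ and set $c_1=1/(8C_1)$. Since $\kappa\le\rho$, (13) gives $\kappa^2\le2C_1\epsilon$. The right side of (13) is therefore at most

$$2C_1\epsilon=\tfrac14Td^2\le\tfrac14\rho^2 .$$

Neither bound defining $t_*$ is reached, so $t_*=T$. At $t=T$, (13) now gives $\frac12Td^2\le\frac14Td^2$, a contradiction. ∎

## 6. LONG AND INFINITE HORIZONS

Proposition 5.1 need not apply at $x_0$ itself. We first move to a point where it does. Assume that (1) is nonholonomic at $x_0$, fix $r>0$, and let $U$ be the open ball of radius $r/4$ about $x_0$.

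Let $O$ be the set of points reached from $x_0$ inside $U$ by concatenating integral curves of the fields $\pm g_i$. By the orbit theorem (Sussmann, 1973), $O$ is an immersed submanifold to which the $g_i$ are tangent. Form $W$ and $\Omega$ for the system restricted to $O$.

If $\Omega$ vanished identically, the Frobenius theorem on $O$ would make (1) holonomic at $x_0$. Hence $\Omega$ has positive maximal rank. Any point $(x_1,p_0)$ attaining this rank is regular. Choose a trajectory segment $\eta_0$ from $x_0$ to $x_1$ along such a concatenation. Slow it down so that its input is bounded by $r/4$, and call its duration $T_0$.

Choose a neighborhood $Z$ of $x_1$ in $O$ and a chart, from an open set $V\subset U$ onto $\mathbb R^n$, that takes $Z$ onto a linear subspace and $x_1$ to $0$. A solution starting in $Z$ stays in $Z$ as long as it stays in $V$. On the preimage of the closed unit ball, the chart changes distances by at most a factor $C_2\ge1$.

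Apply Proposition 5.1 to the system on $Z$, in this chart, with radius $\min\{1/2,r/4\}$. Regard the elements of $\mathcal N(T',d')$ as curves in $Z$ starting at $x_1$. There is an $\epsilon_0>0$, independent of $T'$ and $d'$, with two properties.

- A solution that starts in $Z$ and stays within $\epsilon_0$ of an element of $\mathcal N(T',d')$ remains in the unit ball of the chart, and hence in $Z$.
- A trajectory within $\epsilon_0$ of $\eta_0$ on $[0,T_0]$ has $x(T_0)\in Z$.

The second property follows from continuous dependence on the input for the system on $O$, together with uniqueness of solutions.

**Proof of Theorem 2.1:** Let $\mathcal P$ be a projection operator that moves every $\xi\in\mathcal B_r$ with $\operatorname{dist}(\xi,\mathcal T)\le d$ by at most $\epsilon$.

We first show that $\epsilon\ge d$ for small $d$. A constant curve $(x_0,\mu_0)$ with $|\mu_0|=r/2$ is not a trajectory on $[0,1]$. Its distance from $\mathcal T$ is therefore bounded below, uniformly in $T\ge1$. The segment joining it to $(x_0,0)$ contains a curve at distance exactly $d$ from $\mathcal T$, which proves the claim. For $d_0$ small, this also proves the theorem when $T<2T_0+2$.

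Now let $T\ge2T_0+2$, and put

$$d'=\frac d{C_2M},\qquad T'=\big\lfloor\min\{T-T_0,\ \theta/d'^2\}\big\rfloor .$$

For $d_0$ small we have $T'\ge1$ and $T'd'^2\ge c_2\min\{1,Td^2\}$, where $c_2>0$ is independent of $T$ and $d$.

For $\xi\in\mathcal N(T',d')$, let $\xi^\sharp$ consist of $\eta_0$, then $\xi$, then rest at the final state. This curve lies in $\mathcal B_r$ and depends continuously on $\xi$. Extending the nearby solution in the same way shows that $\operatorname{dist}(\xi^\sharp,\mathcal T)\le d$.

If $\epsilon\le\epsilon_0$, the restriction of $\mathcal P(\xi^\sharp)$ to $[T_0,T_0+T']$ is a solution in $Z$. Proposition 5.1 then gives $C_2\epsilon>c_1T'd'^2$. In all cases,

$$\epsilon\ge\min\big\{\epsilon_0,\ C_2^{-1}c_1c_2\min\{1,Td^2\}\big\}.$$

Together with $\epsilon\ge d$, this is the required bound. ∎

**Proof of Theorem 2.2:** *(a) implies (b).* Take $x_0=0$. On the integral manifold, $y=Kx$ is a chart near $0$, with inverse $x=\phi(y)$. Putting $v=\mu+K\alpha$, the closed loop is

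$$\dot y=Kg(\phi(y))(v-y),\qquad u=v-y,\qquad y(0)=0 .$$

The matrix $Kg(0)$ is positive definite. For small $y$ and $v$, the symmetric part of the Jacobian in $y$ is therefore at most $-\kappa I$ for some $\kappa>0$, and the Jacobian in $v$ is bounded by some $C$. Two solutions in this region satisfy

$$\|y-y'\|\le(C/\kappa)\|v-v'\| .$$

Comparison with $v'=0$ shows that solutions remain in the region for all time when $r$ is small. Thus $\mathcal P$ is Lipschitz on $\mathcal B_r$. It fixes trajectories by uniqueness of solutions.

*(b) implies (c) and (d).* This is immediate.

*(c) implies (a).* A uniformly continuous projection operator on $\mathcal B_r$ gives $E_{r/2}(\infty,d)\to0$ as $d\to0$. Theorem 2.1 excludes this for a nonholonomic system.

*(d) implies (a).* Suppose that the system is nonholonomic at $x_0$ and that $\mathcal P$ is a causal projection operator on $\mathcal B_r$. We construct a trajectory $\eta$ at which $\mathcal P$ is discontinuous.

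The *reversal* of a curve $(\alpha,\mu)$ on $[0,j]$ is $(\alpha(j-t),-\mu(j-t))$. Since there is no drift, the reversal of a solution is a solution.

Begin $\eta$ with $\eta_0$, and put $t_1=T_0$. Suppose that $\eta$ has been defined on $[0,t_j]$ and ends at $x_1$. Put $d_j=\sqrt{\theta/j}$. For $\xi\in\mathcal N(j,d_j)$, let $\xi^\sharp$ consist of $\eta|_{[0,t_j]}$, then $\xi$, then rest.

The segment $\eta|_{[0,t_j]}$ followed by rest is a trajectory in $\mathcal B_r$. By causality, $\mathcal P(\xi^\sharp)$ therefore passes through $x_1$ at time $t_j$. As in the preceding proof, Proposition 5.1 provides $\xi_j\in\mathcal N(j,d_j)$ such that, on $[t_j,t_j+j]$,

$$\|\mathcal P(\xi_j^\sharp)-\xi_j^\sharp\|\ge\epsilon_1:=\min\{\epsilon_0,\ c_1\theta/C_2\}.$$

Let $\eta_j$ be the solution associated with $\xi_j$ in the definition of $\mathcal N(j,d_j)$. Continue $\eta$ by $\eta_j$ and then by its reversal. This returns to $x_1$ at time $t_{j+1}=t_j+2j$, and completes the inductive step.

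Let $\zeta_j$ be the completed trajectory $\eta$ with $\eta_j$ and its reversal replaced by $\xi_j$ and its reversal. All these curves lie within $r/4$ of rest, and

$$\|\zeta_j-\eta\|\le C_2Md_j\to0 .$$

But $\zeta_j$ agrees with $\xi_j^\sharp$ up to time $t_j+j$, so causality gives $\|\mathcal P(\zeta_j)-\zeta_j\|\ge\epsilon_1$. Since $\mathcal P(\eta)=\eta$, the operator is discontinuous at $\eta$. ∎

## 7. SHARPNESS FOR INVARIANT SYSTEMS

The first construction below averages nearby trajectories, as in the extension theorem of Dugundji (1951). The second is a damping feedback of the type introduced by Jurdjevic and Quinn (1978).

**Proof of Theorem 2.3:** Identify $x_0=0$ with the group identity, and let $\phi(x,y)$ be the product $xy^{-1}$ written in coordinates. Choose $\rho>0$ so that, for $|x|,|y|\le2\rho$,

$$C^{-1}|x-y|\le|\phi(x,y)|\le C|x-y|,\qquad D_1\phi\,g(x)+D_2\phi\,g(y)=0. \tag{14}$$

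The identity in (14) expresses left invariance. Let $r\le\rho/6$, and write $\delta=\delta(\xi)=\operatorname{dist}(\xi,\mathcal T)$. Note that $\delta<r$ on $\mathcal B_r$.

*The averaging operator.* The open sets $\{\xi:\|\xi-\eta\|<2\delta(\xi)\}$, for $\eta\in\mathcal T$, cover the metric space $\mathcal B_r\setminus\mathcal T$. Take a locally finite partition of unity $\{\pi_\eta\}$ subordinate to this cover. Put

$$\bar\xi=(\bar x,\bar u)=\sum_\eta\pi_\eta(\xi)\,\eta$$

off $\mathcal T$, and put $\bar\xi=\xi$ on $\mathcal T$. Since $\|\bar\xi-\xi\|\le2\delta$, the map $\xi\mapsto\bar\xi$ is continuous on all of $\mathcal B_r$, and $\|\bar\xi\|\le\rho/2$.

Expand $g(x)u$ about $(\bar x,\bar u)$ for each trajectory in the average. The first order terms cancel, leaving

$$|\dot{\bar x}-g(\bar x)\bar u|\le C\delta^2 .$$

Let $\mathcal P(\xi)$ be the trajectory generated by $u=\chi(|x|/\rho)\,\bar u$, with $\chi$ as in Section 5. Its state satisfies $|x|\le2\rho$. This defines a projection operator whose displacement is bounded independently of $T$.

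While $|x|\le\rho$, (14) gives $|\frac d{dt}\phi(x,\bar x)|\le C\delta^2$, and so $|x-\bar x|\le CT\delta^2$. If $CT\delta^2<\rho/2$, this estimate persists on $[0,T]$, and

$$\|\mathcal P(\xi)-\xi\|\le2\delta+CT\delta^2 .$$

Otherwise $T\delta^2$ is bounded below, and the uniform bound on the displacement suffices. This proves the estimate for $E_r(T,d)$.

*The feedback operator.* Put $B(x,y)=D_1\phi(x,y)\,g(x)$, and use

$$u=\chi(|x|/\rho)\,\big(\mu-B(x,\alpha)^T\phi(x,\alpha)\big).$$

Where $|x|\le\rho$, this has the form (2) with a gain depending on $(x,\alpha)$. It defines a causal projection operator whose displacement is bounded independently of $T$.

Choose a trajectory $(y,v)$ within $2\delta$ of $\xi$. Write $\varphi=\phi(x,y)$ and $B=B(x,y)$. While $|x|\le\rho$, (14) gives

$$\dot\varphi=B(u-v),\qquad|u-v+B^T\varphi|\le C\delta .$$

Hence

$$\tfrac12\frac d{dt}|\varphi|^2\le-|B^T\varphi|^2+C\delta\,|B^T\varphi|\le\tfrac14C^2\delta^2 .$$

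Since $\varphi(0)=0$, we obtain $|x-y|+|u-v|\le C\sqrt T\,\delta$. If $C\sqrt T\,\delta<\rho/2$, this persists on $[0,T]$ and yields (3). Otherwise (3) follows from the uniform bound on the displacement. ∎
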